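# Combinatorial Bandits with Linear Constraints: Logarithmic Regret without Sampling Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Liu, Xu, Wang and Fang (NeurIPS 2022): under long-term linear constraints, the algorithm UCB-LP has regret $O(mN\log T/\Delta_{\min})$ and no constraint violation in expectation. Earlier proofs of such semi-bandit bounds sort the arms into under-sampled and well-sampled ones, and move the regret of the latter onto the former. We need no such sorting. We count the pulls made in sub-optimal rounds: the regret is at most a sum of square roots of these counts, and at least a linear function of them. One application of the AM–GM inequality then gives the bound $32mN\ln T/\Delta_{\min}+4N$. The algorithm and the assumptions are unchanged, and the only result we quote is Hoeffding's lemma.

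## 1 Introduction

In this paper, we revisit the constrained combinatorial bandit model of Liu et al. [1]. There are $N$ arms and $T$ rounds. In round $t$ the agent picks an action $\boldsymbol a(t)$ from
$$\mathcal A=\{\boldsymbol a\in\{0,1\}^N:\|\boldsymbol a\|_1\le m\},$$
where $m$ is a positive integer. It observes and collects the reward $f_i(t)\in[0,1]$ of each arm with $a_i(t)=1$. The reward vector $\boldsymbol f(t)$ has an unknown mean $\boldsymbol\mu$ and is independent of the past and of $\boldsymbol a(t)$. Its coordinates may depend on one another.

The agent knows a constraint map $\boldsymbol g:\mathbb R^N\to\mathbb R^K$ and aims to keep $\sum_{t\le T}\boldsymbol g(\boldsymbol a(t))\le\boldsymbol 0$. As in [1], $\boldsymbol g$ is linear with a constant term allowed, which covers both knapsack and fairness constraints. Let $\mathrm{OPT}(T)$ be the best expected reward of a policy that meets the constraints. The two performance measures are
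$$
Regret_T=\mathrm{OPT}(T)-E\Big[\sum_{t=1}^T\langle\boldsymbol f(t),\boldsymbol a(t)\rangle\Big],\qquad \mathrm{Vio}(T)=\sum_{t=1}^T\boldsymbol g(\boldsymbol a(t)).
$$
Our subject is Theorem 1 of [1], which bounds both quantities for general $\boldsymbol g$.

### 1.1 Existing analyses and related works

Table 1 lists the closest proofs. They face up to two difficulties. The algorithm selects pull probabilities but learns only from realized pulls. Also, confidence widths of order $1/\sqrt h$ must add up to $O(\log T)$, although $\sum_h 1/\sqrt h$ diverges.

Table 1: Devices used to prove logarithmic regret for UCB algorithms with semi-bandit feedback.

| Analysis | From probabilities to pulls | From widths to $O(\log T)$ |
|---|---|---|
| Kveton et al. [2] | Not needed (deterministic actions) | Infinite cascade of sampling thresholds |
| Wang and Chen [3] | Dyadic probability groups with counters | Threshold, piecewise regret allocation |
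| Q. Liu et al. [1] | Potential lemma at last-visit times | Threshold, set of dominant arms |
| X. Liu et al. [4] | Tower property | Threshold, piecewise regret allocation |
| This work | Tower property | AM–GM on one count per arm |

**Combinatorial semi-bandits.** Kveton et al. [2] proved the $O(mN\log T/\Delta_{\min})$ rate for deterministic actions. Wang and Chen [3] shortened the analysis by *reverse amortization*, which charges the errors of well-sampled arms to under-sampled ones. They also treated randomly triggered arms. X. Liu et al. [4, Appendix C.1] then replaced the probability groups of [3] by a conditional expectation, which they call the *triggering probability equivalence*. We use this step too.

The bounds for triggered arms in [3, 4] involve the number of arms that an action can trigger, which here may be $N$ rather than $m$. The proof in [4] adapts to give $m$. This adaptation is the simplest earlier route to the theorem that we know, and we take it as our baseline.

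**Self-bounding arguments.** Bounding the regret by the square root of the number of bad rounds, and that number by the regret, is an established idea. Jaksch, Ortner and Auer [5] use it to obtain logarithmic regret in Markov decision processes. Sankararaman and Slivkins [6] sum confidence widths over the rounds with a large LP gap in order to count those rounds. A related absorption step is central to best-of-both-worlds analyses [7, 8]. Our proof applies this idea to UCB-LP one arm at a time.

**Optimistic linear programs.** UCB-LP extends the SemiBwK algorithm [9]. Recently, Ben Yahmed [10] obtained logarithmic regret for an optimistic LP method in a contextual model. That result assumes a non-degenerate LP and squared confidence widths summing to $O(\log T)$. Neither assumption is available here: the LP is arbitrary, and the squared widths of UCB-LP can sum to order $\log^2T$.

### 1.2 Discussion: why no threshold is needed

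A sampling threshold cuts off the series $\sum_h1/\sqrt h$ at a level fixed in advance. One must then account for all pulls beyond that level, which is the purpose of dominant sets and regret allocation.

But the series already stops by itself. Only sub-optimal rounds incur regret. If arm $i$ is pulled $n_i$ times in such rounds, its widths there add up to $O(\sqrt{n_i\ln T})$. We need no prior bound on $n_i$, because a sub-optimal round makes at most $m$ pulls and costs at least $\Delta_{\min}$. The regret therefore controls the counts.

### 1.3 Our contributions

(a) We prove Theorem 1 of [1] in full generality, with no sampling threshold, no allocation of regret between arms, and no confidence event shared by all arms. The individual tools are known, as credited above. Our contribution is the shorter proof that they give together.

(b) The leading constant falls from $96$ in [1, Eq. (17)] to $32$, and the remaining terms become $4N$. The same argument gives arm-dependent and problem-independent bounds (Remarks 1 and 2).

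## 2 Main results

In this section we describe UCB-LP, state the theorem and give its complete proof.

### 2.1 Preliminary: notations and standard tools

**Notations.** Let $h_i(t)=\sum_{\tau<t}a_i(\tau)$ count the pulls of arm $i$ before round $t$, and let $\bar\mu_i(t)$ be the average reward of these pulls. We write $\mathbf I\{\cdot\}$ for an indicator.

**Extreme points and gaps.** The polytope
$$\mathcal D=\{\boldsymbol x\in[0,1]^N:\|\boldsymbol x\|_1\le m,\ \boldsymbol g(\boldsymbol x)\le\boldsymbol 0\}$$
is assumed nonempty, and $\mathcal B$ is its finite set of extreme points. Fix any maximizer $\boldsymbol x^*$ of $\langle\boldsymbol\mu,\cdot\rangle$ on $\mathcal D$. It need not be unique. Put
$$\Delta_{\boldsymbol x}=\langle\boldsymbol\mu,\boldsymbol x^*-\boldsymbol x\rangle\in[0,m]\quad(\boldsymbol x\in\mathcal D),\qquad \Delta_{\min}=\min\{\Delta_{\boldsymbol x}:\boldsymbol x\in\mathcal B,\ \Delta_{\boldsymbol x}>0\}.$$
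We assume that some extreme point is sub-optimal. Otherwise (1) below already gives $Regret_T\le0$.

**The LP benchmark.** For a policy that meets the constraints, even only in expectation, the vector $\boldsymbol y=\frac1T\sum_tE[\boldsymbol a(t)]$ lies in $\mathcal D$. The policy earns $T\langle\boldsymbol\mu,\boldsymbol y\rangle$ in expectation. Hence $\mathrm{OPT}(T)\le T\langle\boldsymbol\mu,\boldsymbol x^*\rangle$.

**Hoeffding's lemma [11].** If a random variable $X$ takes values in $[0,1]$, then $E[e^{\lambda(X-E X)}]\le e^{\lambda^2/8}$ for all real $\lambda$.

### 2.2 The algorithm UCB-LP and its regret analysis

In round $t$, UCB-LP [1] does the following.

1. It computes $\hat\mu_i(t)=\min\{\bar\mu_i(t)+\sqrt{2\ln t/h_i(t)},\,1\}$, read as $1$ when $h_i(t)=0$.
2. It chooses an extreme point $\boldsymbol x(t)\in\mathcal B$ that maximizes $\langle\hat{\boldsymbol\mu}(t),\cdot\rangle$ over $\mathcal D$.
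3. It draws $\boldsymbol a(t)\in\mathcal A$ with $E[\boldsymbol a(t)\mid\mathcal F_t]=\boldsymbol x(t)$, where $\mathcal F_t$ is the history up to and including the choice of $\boldsymbol x(t)$.

Our analysis allows any tie-breaking rule in step 2 and any sampling rule in step 3. One such rule is systematic sampling [12]. Lay half-open intervals of lengths $x_1(t),\dots,x_N(t)$ end to end in $[0,m)$, draw $U$ uniformly from $[0,1)$, and pull the arms whose intervals meet $U+\mathbb Z$.

**Theorem 1** *For every $T\ge1$, UCB-LP satisfies*
$$
Regret_T\le\frac{32\,mN\ln T}{\Delta_{\min}}+4N,\qquad E[\mathrm{Vio}(T)]\le\boldsymbol 0 .
$$
*In particular, since $\Delta_{\min}\le m$, we have $Regret_T\le 38\,mN\ln T/\Delta_{\min}$ for all $T\ge2$.*

**Proof of Theorem 1:** Linearity gives $E[\boldsymbol g(\boldsymbol a(t))\mid\mathcal F_t]=\boldsymbol g(\boldsymbol x(t))\le\boldsymbol 0$, which proves the violation bound.

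Write $\Delta_t=\Delta_{\boldsymbol x(t)}$. Round $t$ has expected reward $E\langle\boldsymbol\mu,\boldsymbol x(t)\rangle$, so the LP benchmark gives
$$
Regret_T\le R:=E\Big[\sum_{t=1}^T\Delta_t\Big].\tag{1}
$$
Let $S=\{t\le T:\Delta_t>0\}$ be the set of sub-optimal rounds, and let $n_i=\sum_{t\in S}a_i(t)$. We bound $R$ from both sides in terms of these counts.

*Lower bound.* Each round of $S$ makes at most $m$ pulls, and has $\Delta_t\ge\Delta_{\min}$ because $\boldsymbol x(t)\in\mathcal B$. Thus
$$
R\ge\frac{\Delta_{\min}}{m}\sum_{i=1}^NE[n_i].\tag{2}
$$

*Upper bound.* Put $w(0)=1$ and $w(h)=\sqrt{8\ln T/h}$ for $h\ge1$. We use the standard UCB confidence estimate (cf. [13]), whose proof follows this one.

**Lemma 1** *Let $F_i(t)$ be the event that $0\le\hat\mu_i(t)-\mu_i\le w(h_i(t))$ fails. Then $\sum_{t=1}^T\Pr[F_i(t)]\le1$ for every arm $i$.*

The choice of $\boldsymbol x(t)$ gives $\langle\hat{\boldsymbol\mu}(t),\boldsymbol x(t)-\boldsymbol x^*\rangle\ge0$. Therefore
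$$
\Delta_t\le\sum_{i=1}^N\big(\hat\mu_i(t)-\mu_i\big)\big(x_i(t)-x_i^*\big)\le\sum_{i=1}^N\Big(x_i(t)\,w(h_i(t))+\mathbf I\{F_i(t)\}\Big).\tag{3}
$$
The second inequality holds term by term: the $i$-th product is always at most $1$, and outside $F_i(t)$ it is at most $x_i(t)w(h_i(t))$.

Sum (3) over $t\in S$ and take expectations. Both $\mathbf I\{t\in S\}$ and $h_i(t)$ are $\mathcal F_t$-measurable, so the tower property lets us replace $x_i(t)$ by $a_i(t)$. With Lemma 1, this gives
$$
R\le N+\sum_{i=1}^NE\Big[\sum_{t\in S}a_i(t)\,w(h_i(t))\Big].
$$
Each pull of arm $i$ increases $h_i$, so the inner sum evaluates $w$ at $n_i$ distinct nonnegative integers. It is therefore at most $w(0)+w(1)+\dots+w(n_i)$. Since $\sum_{h=1}^nh^{-1/2}\le2\sqrt n$, we obtain
$$
R\le2N+\sum_{i=1}^NE\Big[\sqrt{32\,n_i\ln T}\Big].\tag{4}
$$

*Combining the bounds.* By the AM–GM inequality,
$$
\sqrt{32\,n_i\ln T}\le\frac{\Delta_{\min}}{2m}\,n_i+\frac{16\,m\ln T}{\Delta_{\min}}.\tag{5}
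$$
Substituting (5) into (4) and using (2) yields
$$
R\le2N+\frac R2+\frac{16\,mN\ln T}{\Delta_{\min}}.
$$
As $R\le mT$ is finite, rearranging proves the theorem. ∎

**Proof of Lemma 1:** Fix $i$ and $t\le T$, and let $M=\sum_{\tau<t}a_i(\tau)(f_i(\tau)-\mu_i)$. If $h_i(t)=0$, then $\hat\mu_i(t)=1$ and $F_i(t)$ does not occur.

Now let $1\le s\le t-1$ and $u=\sqrt{2s\ln t}$. If $h_i(t)=s$ and $|M|\le u$, then
$$\bar\mu_i(t)+\sqrt{2\ln t/s}=\mu_i+\frac{M+u}{s}\in[\mu_i,\ \mu_i+w(s)].$$
Truncation at $1\ge\mu_i$ keeps the value in this interval, so again $F_i(t)$ does not occur.

Applying Hoeffding's lemma in each round $\tau<t$, conditionally on $\mathcal F_\tau$ and $\boldsymbol a(\tau)$, gives $E[e^{\lambda M-\lambda^2h_i(t)/8}]\le1$. Markov's inequality with $\lambda=\pm4u/s$ then yields
$$\Pr[h_i(t)=s,\ |M|>u]\le2e^{-2u^2/s}=2t^{-4}.$$
Summing over $s$ and $t$, we get $\sum_{t\le T}\Pr[F_i(t)]\le\sum_{t\ge2}2t^{-3}\le1$. ∎

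**Comparison with previous proofs.** Every proof in Table 1 uses a confidence estimate like Lemma 1, optimism, and a bound on sums of $1/\sqrt h$. The difference lies in what else is needed.

(a) The proof in [1] introduces the set $V(t)$ of arms with at most $32m^2\ln t/\Delta_{\min}^2$ pulls. It shows that, with high probability, these arms carry half of the total width in a sub-optimal round. It then proves a potential inequality for $\sqrt{h_i(t)}$ and applies it at the random last time that $i\in V(t)$. None of these steps appears above.

(b) The baseline proof [3, 4] works on an event where all arms are well estimated. It doubles the per-round inequality and subtracts a share of the gap from each arm. It then defines a threshold and a piecewise allocation function, checks by cases that this function dominates each arm's share, and sums it up to the threshold. Here the count (2) and the inequality (5) replace that construction. The two arguments are related: up to a constant factor, the old threshold is the value of $n_i$ at which (5) is tight. Since (5) holds for every $n_i$, we never ask on which side of that value an arm lies.

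(c) In (3), a failed confidence interval costs at most $1$ and affects only its own coordinate. This removes the split into good and bad events, and it keeps the additive term at $O(N)$ for every $m$.

**Remark 1** *The proof also recovers the arm-dependent form of the bounds in [3, 4]. Let $\Delta^i_{\min}$ be the least positive gap of an extreme point with $x_i>0$. If there is no such point, then $n_i=0$ almost surely, and we omit arm $i$ from the sums below. Almost surely, an arm pulled in round $t\in S$ has $x_i(t)>0$ and hence $\Delta^i_{\min}\le\Delta_t$. So (2) improves to $R\ge\frac1m\sum_i\Delta^i_{\min}E[n_i]$. Using $\Delta^i_{\min}$ in (5) gives*
$$Regret_T\le\sum_i\frac{32\,m\ln T}{\Delta^i_{\min}}+4N.$$

**Remark 2** *Inequality (4) uses neither the gap nor the fact that $\boldsymbol x(t)$ is an extreme point. Since $\sum_in_i\le mT$, the Cauchy–Schwarz inequality turns it into the familiar problem-independent rate:*
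$$Regret_T\le\sqrt{32\,mNT\ln T}+2N.$$
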